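# Staggered Rollouts Use the Fewest Measurements for Consistent Estimation Under Low-Degree Interference Without Network Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortez, Eichhorn and Yu showed that a staggered rollout with $\beta+1$ measurements estimates the total treatment effect (TTE) on an unknown network when interactions have order at most $\beta$. We ask whether fewer measurements suffice for an experimenter who may withdraw treatment, adapt to the data, and use each individual's outcome history. We assume bounded effects, a fixed degree bound $d\ge\beta+1$, and that at most a fraction $p<1$ of the population is treated. The minimum number of measurements for uniformly consistent estimation is then exactly $\beta+1$, unless $\beta$ is even and $p\ge 1/2$, when it is exactly $\beta$. A staggered rollout attains the minimum in both cases. The lower bound holds even for noiseless binary outcomes that treatment can only increase. It does not follow from counting parameters: when outcomes are nondecreasing functions of the *number* of treated neighbors, $\Theta(\log d)$ measurements are necessary and sufficient, while every rollout needs at least $d-1$. Our main tool is a family of signed mixtures of Boolean functions whose observable laws satisfy, under every design, a recurrence determined by the treated fractions alone.

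## 1 Introduction

Under network interference, one individual's treatment can change the outcomes of others. A comparison of treated and untreated individuals then fails to measure the *total treatment effect* (TTE), the change in the average outcome caused by treating everyone instead of no one. When the network is known and has bounded degree, reweighting a single experiment solves this problem. When it is unknown, the weights cannot be computed.

Cortez, Eichhorn and Yu [1] replace knowledge of the network with repeated measurement. If outcomes have polynomial degree $\beta$ in the treatments, then the expected average outcome is a polynomial of degree $\beta$ in the treated fraction. They measure it at $\beta+1$ stages of a rollout and extrapolate. Their discussion explains this count by the intuition that each measurement resolves one degree of the network effects, but they prove no lower bound.

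Each measurement may cost a survey wave or weeks of waiting, so it matters whether the count can be reduced. There is reason to think that it can. The estimator of [1] keeps only one average per round, and the design never withdraws treatment, a restriction that [1] notes is unnecessary on some platforms. An experiment with $m$ rounds of binary outcomes reveals the frequencies of $2^m$ outcome histories, and the experimenter is free to choose how the treated sets overlap. In this work, we determine how many measurements this freedom saves.

**Related Work.** Yu, Airoldi, Borgs and Chayes [2] treat the linear case with a baseline and one experiment, and [1] extends the approach to degree $\beta$. The two-stage rollouts of [3] trade bias for variance while keeping $\beta+1$ measurements. With a known network, one measurement suffices [4]. Boyarsky, Namkoong and Pouget-Abadie [5] study when rollouts identify regression models with known interference features, and Shirani and Bayati [6] use a model of outcome dynamics. Sävje, Aronow and Hudgens [7] allow unknown interference but target direct effects.

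Recent minimax lower bounds [8, 9] concern experiments with a given interference structure. For unknown networks, [10] bounds the regret of policy learning. To our knowledge, no earlier work determines the number of measurements needed for the TTE over general designs and nonlinear estimators.

Our passage from non-identification to risk uses the standard method of two fuzzy hypotheses [11], together with a sampling comparison in the spirit of Diaconis and Freedman [12]. The idea that logarithmically many conditionally independent binary observations can identify a mixture is known from latent class models [13].

**Contributions.** For bounded effects and a fixed degree bound $d\geq\beta+1$, we find the exact number of measurements needed for uniform consistency, over all adaptive designs and all estimators (Theorem 1). The count in [1] is optimal whenever a baseline is measured. Otherwise it can be improved by exactly one, and only when $\beta$ is even and at least half the population may be treated.

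For designs with prescribed, distinct treated fractions, we show that interpolation already estimates every linear functional of the response curve that can be estimated at all (Theorem 2). We also show that, for general binary outcomes and a large enough constant degree bound, even a rough estimate needs a number of measurements polynomial in $\beta$ (Theorem 3).

Finally, we give a natural class in which withdrawing treatment yields an exponential saving (Theorem 4). It consists of outcomes that are nondecreasing in the number of treated neighbors. This includes count-based threshold and saturation models, for which [1] must take $\beta$ as large as the neighborhood.

## 2 Setup

We use the model of [1]. There are $n$ individuals and an unknown directed graph with self-loops, whose in-degrees and out-degrees are at most $d$. Individual $i$ has in-neighborhood $\mathcal N_i$ and outcome $Y_i(\mathbf z)$ under the assignment $\mathbf z\in\{0,1\}^n$. We write $z_S=\prod_{j\in S}z_j$.

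**Assumption 1 (Low-Degree Neighborhood Interference).** For every $i$,
$$Y_i(\mathbf z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\,z_S,\qquad \sum_S|c_{i,S}|\le Y_{\max}.$$

**Assumption 2 (Observations).** Measuring under $\mathbf z^t$ returns $Y^{\rm obs}_{i,t}=Y_i(\mathbf z^t)+\varepsilon_{i,t}$ for every $i$, with independent $N(0,\sigma^2)$ errors. We allow $\sigma=0$.

The *response curve* and the estimand are
$$F(x)=\frac1n\sum_{i}\sum_S c_{i,S}\,x^{|S|},\qquad \mathrm{TTE}=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big)=F(1)-F(0).$$

A model consists of a graph and outcome functions. We consider four classes.

- $\mathcal C(\beta,d)$ contains all models satisfying Assumption 1 for a fixed $Y_{\max}>0$.
- $\mathcal B(\beta,d)$ contains the models in which each $Y_i$ is $\{0,1\}$-valued and depends on at most $\beta$ treatments.
- $\mathcal B^{\uparrow}(\beta,d)\subseteq\mathcal B(\beta,d)$ also requires each $Y_i$ to be nondecreasing in every treatment.
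- $\mathcal A(d)$ contains the models with $Y_i(\mathbf z)=\varphi_i\big(z_i,\sum_{j\in\mathcal N_i\setminus\{i\}}z_j\big)$, where $|\varphi_i|\le1$ and $\varphi_i$ is nondecreasing in its second argument.

Models in $\mathcal B(\beta,d)$ satisfy Assumption 1 with $Y_{\max}=3^\beta$. After rescaling, lower bounds for them therefore apply to $\mathcal C(\beta,d)$.

**Randomized Experiment Design.** A *design* with $m$ measurements and budget $p\in(0,1)$ chooses $\mathbf z^1,\dots,\mathbf z^m$ in sequence. Each $\mathbf z^t$ is an arbitrary function of a random seed and the earlier observations, and treats at most $pn$ individuals. The design has no other access to the model. A baseline, $\mathbf z^t=\mathbf 0$, counts as a measurement.

A design is a *rollout* if $\mathbf z^1\le\dots\le\mathbf z^m$. A *completely randomized rollout* treats initial segments, of prescribed lengths, of a uniformly random ordering. All designs that we construct treat at most $pn$ individuals over the whole experiment.

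An estimator is any function of the seed and the observations. A sequence of designs and estimators is *consistent* on a class if its worst-case mean squared error (MSE) tends to zero as $n\to\infty$. The parameters $m,\beta,d,p,\sigma,Y_{\max}$ are fixed, and constants in $O(\cdot)$ may depend on them.

## 3 Measurement Complexity of Graph Agnostic Estimation

We first explain why general designs require a new argument. Let $x_t$ be the fraction treated in round $t$. For nonempty $B\subseteq[m]$, let $q_B$ be the fraction treated in every round of $B$. Suppose each outcome is a product of the treatments of randomly chosen neighbors. A product of $k$ treatments equals one throughout $B$ with probability about $q_B^k$. The outcome histories of such a population thus reveal $F(q_B)$ for every $B$.

In a rollout, each $q_B$ is one of $x_1,\dots,x_m$. Adding a multiple of $\prod_t(x-x_t)$ to $F$ is then invisible, which leads to a lower bound. In a general design, the $q_B$ can take $2^m-1$ distinct values, and about $\log_2\beta$ measurements recover $F$. These natural hard instances are exponentially easier once treatment can be withdrawn.

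We replace the product of $k$ treatments by a signed mixture $L_k$ of Boolean functions with the same response curve $x^k$. The mixtures do not depend on the design. Yet whenever $\prod_t(x-x_t)$ divides $\sum_k\pi_kx^k$, the combination $\sum_k\pi_kL_k$ contributes nothing to the joint law of the outcome history, however the treated sets overlap (Lemma 6).

### 3.1 Theoretical Results and Discussion

Define
$$m^*(\beta,p)=\begin{cases}\beta&\text{if $\beta$ is even and }p\ge1/2,\\ \beta+1&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $\beta\ge1$ and $p\in(0,1)$.*

*(a) If $m<m^*(\beta,p)$, there is $c=c(\beta,p)>0$ such that, for all large $n$, every design with $m$ measurements and every TTE estimator have MSE at least $c$ on some model in $\mathcal B^\uparrow(\beta,\beta+1)$, even if $\sigma=0$. For designs that measure a baseline, this holds for every $m\le\beta$.*

*(b) For every $d$, a completely randomized rollout with $m^*(\beta,p)$ measurements and a linear combination of the observed averages are consistent on $\mathcal C(\beta,d)$. The MSE is $O(n^{-1/\beta})$ if $\beta$ is even and $p=1/2$, and $O(1/n)$ otherwise.*

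The next result covers other estimands, such as the effect $F(x)-F(0)$ of a partial launch or the marginal effect $F'(x)$.

**Theorem 2.** *Let $\psi$ be a linear functional on polynomials of degree at most $\beta$. Consider any sequence of designs whose treated counts $k_t$ are nonrandom, with distinct limits $x_t=\lim k_t/n$. If some estimator of $\psi(F)$ is consistent on $\mathcal B^\uparrow(\beta,\beta+1)$, then $\psi$ is a linear combination of the evaluations at $x_1,\dots,x_m$. Conversely, for every such combination, a completely randomized rollout with the same counts gives a consistent estimator on $\mathcal C(\beta,d)$.*

The constant in Theorem 1(a) may be very small. With far fewer measurements, we can show that almost nothing is learned.

**Theorem 3.** *Let $\eta\in(0,1)$ and suppose that $5000\,m^5\le\eta^2(1-p)\beta$. There is $d=d(\beta,\eta)$ such that the following holds for all large $n$. Under any design with $m$ measurements, any test of $\mathrm{TTE}\le\eta$ against $\mathrm{TTE}\ge1-\eta$ on $\mathcal B(\beta,d)$ has worst-case error probabilities summing to at least $1-\eta$.*

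The situation changes when only the number of treated neighbors matters.

**Theorem 4.** *Let $d\ge2$ and $p\in(0,1)$.*

*(a) A baseline and $4\lceil\log_2d\rceil$ further measurements suffice for consistent estimation of the TTE on $\mathcal A(d)$ when $\sigma$ is known. If $\sigma=0$, the MSE is $O(1/n)$.*

*(b) Consistency on $\mathcal A(d)$ requires at least $\log_2d$ measurements under any design, and at least $d-1$ under any rollout.*

The design in Theorem 4(a) runs $T=4\lceil\log_2 d\rceil$ independent Bernoulli$(x_t)$ experiments. For suitable constants $\gamma_B$, the noiseless estimator is
$$\widehat{\mathrm{TTE}}=\frac1n\sum_{i=1}^n\Big[\sum_{\emptyset\ne B\subseteq[T]}\gamma_B\Big(\prod_{t\in B}\frac{z_i^t}{x_t}\Big)\min_{t\in B}Y_i(\mathbf z^t)-Y_i(\mathbf 0)\Big].\tag{1}$$

Theorems 1 and 2 are proved in Appendices A and B, Theorem 3 in Appendix C, and Theorem 4 in Appendix D.

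**Discussion.** The count $\beta+1$ is presented in [1] as a requirement for unbiasedness. Over general designs, the appropriate requirement is consistency. Indeed, choosing one of the $\beta+1$ treatment levels at random and reweighting gives an unbiased but inconsistent estimator from a single measurement.

Assumption 2 rules out carryover effects after treatment is withdrawn. This favors the experimenter, so it strengthens the lower bounds, but Theorem 4(a) relies on it. That theorem concerns only the number of measurements. Its weights $\gamma_B$ may be very large, and its count falls below $d-1$ only for $d\ge23$. We do not claim that the exponent $5$ in Theorem 3 or the factor $4$ in Theorem 4 is optimal.

## 4 Examples

We illustrate both halves of Theorem 1 for $\beta=2$.

**Two measurements with a large budget.** Every quadratic satisfies
$$F(1)-F(0)=5\big(F(0.6)-F(0.4)\big).$$
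A rollout to 40% and then 60% therefore estimates the TTE without a baseline.

**Two measurements with a small budget.** Let $\delta_f$ be the point mass at a Boolean function $f$. Our construction gives
$$L_0=\delta_1-\delta_0,\qquad L_1=\delta_{z_1}-\delta_0,\qquad L_2=\tfrac12\big(\delta_{z_1\wedge z_2}+\delta_{z_1}+\delta_{z_2}-\delta_{z_1\vee z_2}\big)-\delta_0.$$
Their response curves are $1$, $x$ and $x^2$. Take two rounds with treated fractions $x_1,x_2$ and overlap $q$, and sample the two neighbors independently. The three mixtures give the event that the outcome is one in both rounds the weights
$$1,\qquad q,\qquad (x_1+x_2)q-x_1x_2.$$
The product $z_1z_2$ would give $q^2$ in the last position. Since the last weight is instead linear in $q$, the combination $L_2-(x_1+x_2)L_1+x_1x_2L_0$ gives weight zero to every outcome history, for every overlap. Its TTE is $1-x_1-x_2$, which is positive when $p<1/2$. Perturbing the distribution of outcome functions in this direction changes the TTE and leaves the law of the histories unchanged.

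## 5 Conclusion

On unknown bounded-degree networks with low-degree interference, withdrawing treatment, adapting, and using individual histories do not reduce the number of measurements needed for uniform consistency. This remains true for binary, nondecreasing outcomes. If outcomes are nondecreasing in the number of treated neighbors, independent experiments need exponentially fewer measurements than rollouts. One remaining question is whether a fixed accuracy for binary outcomes requires a number of measurements linear in $\beta$. Another is whether the logarithmic design can be given a moderate variance.

## A Lower Bounds for Consistent Estimation

Let $\mathfrak F$ be the set of functions $\{0,1\}^\beta\to\{0,1\}$. For $f\in\mathfrak F$, let $F_f(x)$ be its mean under independent Bernoulli$(x)$ inputs. For a signed measure $L$ on $\mathfrak F$ and a nonempty set $X\subseteq\{0,1\}^\beta$, write
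$$F_L=\sum_fL(f)F_f,\qquad \|L\|=\sum_f|L(f)|,\qquad L[X]=L\{f:f=1\text{ on }X\}.$$
We can give $L$ total mass zero by changing the weight of the zero function. This preserves $F_L$ and every $L[X]$, and at most doubles $\|L\|$.

Let $\mu$ be a distribution on $\{0,1\}^m$. Let $Z$ be a $\beta\times m$ matrix with independent rows of law $\mu$ and with columns $Z^1,\dots,Z^m$. The *history law* of $L$ is
$$L^\mu(y)=\sum_fL(f)\Pr\big(f(Z^t)=y_t\text{ for all }t\big),\qquad y\in\{0,1\}^m.$$
For nonempty $B\subseteq[m]$, put $X_B=\{Z^t:t\in B\}$. The weight that $L^\mu$ gives to $\{y:y_t=1\text{ for all }t\in B\}$ is $\mathbb E\,L[X_B]$. By inclusion–exclusion, if $L$ has mass zero, then
$$L^\mu=0\iff\mathbb E\,L[X_B]=0\text{ for all nonempty }B.\tag{2}$$

### A.1 A Recurrence That Holds Under Every Design

For nonempty $X\subseteq\{0,1\}^\beta$ and $I\subseteq[\beta]$, let $X|_I$ be the set of restrictions to $I$ of points of $X$. We use two versions of one construction.

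- In the *unrestricted* version, $K_I(X)=X|_I$.
- In the *nondecreasing* version, $K_I(X)$ is the set of coordinatewise minimal elements of $X|_I$.

In both versions, $K_I(X)$ determines $K_J(X)$ for every $J\subseteq I$.

We work in the commutative ring $\mathbb R[u_1,\dots,u_\beta]/(u_1^2,\dots,u_\beta^2)$. Write $u^I=\prod_{j\in I}u_j$, and let $[u^I]$ extract the coefficient of $u^I$. Write $\langle z,u\rangle=\sum_jz_ju_j$, summing over the coordinates of $z$. Define $\mathcal W_X=\sum_IW_I(X)u^I$ by $W_\emptyset(X)=1$ and
$$[u^I]\Big(\mathcal W_X\prod_{z\in K_I(X)}\big(1-\langle z,u\rangle\big)\Big)=0\qquad\text{for }I\ne\emptyset.\tag{3}$$
This determines $W_I(X)$ from the $W_J(X)$ with $J\subsetneq I$. By induction, $K_I(X)$ determines $W_J(X)$ for all $J\subseteq I$. The construction commutes with permutations of the coordinates. Put
$$M_k(X)=W_{[k]}(X)/k!.$$

**Lemma 5.** *In both versions, $M_k(\{z\})=z_1\cdots z_k$. Moreover, let $\mu$ have coordinate means $x_1,\dots,x_m$, and let $B\subseteq[m]$ be nonempty. If $\pi(x)=\sum_{k=0}^\beta\pi_kx^k$ is divisible by $\prod_{t\in B}(x-x_t)$, then*
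$$\sum_{k=0}^\beta\pi_k\,\mathbb E\,M_k(X_B)=0.$$

*Proof.* For $X=\{z\}$, equation (3) says that $\mathcal W_X(1-\langle z,u\rangle)=1$. Hence $\mathcal W_X=\sum_k\langle z,u\rangle^k$, which gives the first statement.

Next, let $z^1,\dots,z^r$ list the points of $X$, with repetitions allowed. We claim that
$$\mathcal W_X\prod_{t=1}^r\big(1-\langle z^t,u\rangle\big)\quad\text{has degree at most }r-1.\tag{4}$$
We use induction on $r$. The case $r=1$ was just shown. Fix $I$ with $|I|\ge r$.

If $z^1|_I,\dots,z^r|_I$ are distinct and all belong to $K_I(X)$, the coefficient of $u^I$ vanishes by (3). Otherwise, some entry of the list, say $z^r$, can be deleted without changing $K_I$. Let $X'=\{z^1,\dots,z^{r-1}\}$. Then $W_J(X)=W_J(X')$ for all $J\subseteq I$, so the coefficient of $u^I$ in (4) equals its coefficient in
$$\big(1-\langle z^r,u\rangle\big)\cdot\mathcal W_{X'}\prod_{t<r}\big(1-\langle z^t,u\rangle\big).$$
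By induction, this has degree at most $1+(r-2)<|I|$. This proves (4).

Now let $r=|B|$ and $\alpha_k=\mathbb E\,M_k(X_B)$. Let $e_j$ be the $j$th elementary symmetric polynomial in $(x_t)_{t\in B}$. For $|J|=j$,
$$[u^J]\prod_{t\in B}\big(1-\langle Z^t,u\rangle\big)=(-1)^j\sum_{\iota:J\to B\text{ injective}}\ \prod_{l\in J}Z_l^{\iota(l)}.$$
Each product uses one entry from each row in $J$. The mean of this coefficient is therefore $(-1)^jj!\,e_j$, whatever the dependence within a row.

For $J\subseteq[k]$, the variable $W_{[k]\setminus J}(X_B)$ depends only on the rows in $[k]\setminus J$. It is thus independent of the coefficient above, and its mean is $(k-j)!\,\alpha_{k-j}$. Taking the expected coefficient of $u^{[k]}$ in (4) gives, for $r\le k\le\beta$,
$$0=\sum_{j=0}^r\binom kj(-1)^jj!\,e_j\,(k-j)!\,\alpha_{k-j}=k!\sum_{j=0}^r(-1)^je_j\alpha_{k-j}.$$
So the linear map $x^k\mapsto\alpha_k$ annihilates $x^{k-r}\prod_{t\in B}(x-x_t)$ for $r\le k\le\beta$. These polynomials span the multiples in question. ∎

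Given measures $L_0,\dots,L_\beta$, we write $L_\pi=\sum_k\pi_kL_k$.

**Lemma 6.** *There are signed measures $L_0,\dots,L_\beta$ of mass zero, supported on nondecreasing functions and satisfying $F_{L_k}(x)=x^k$, with the following property. If $\mu$ has coordinate means $x_1,\dots,x_m$, and $\pi$ is a multiple of $\prod_{t=1}^m(x-x_t)$ of degree at most $\beta$, then $L_\pi^\mu=0$.*

*Proof.* Use the nondecreasing version, in which $M_k(X)$ depends only on the upward closure of $X$. The nondecreasing functions are the indicators of upward closed sets $U$. The equations
$$\sum_{U'\supseteq U}L_k(\mathbb 1_{U'})=M_k(U),$$
with $U,U'$ ranging over nonempty upward closed sets, form a unitriangular system. Its solution satisfies $L_k[X]=M_k(X)$ for every nonempty $X$. We choose the weight of the zero function to make the mass zero. Taking $X$ to be a singleton shows that $F_{L_k}(x)=x^k$. The remaining property follows from Lemma 5 and (2). ∎

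### A.2 From History Laws to Adaptive Experiments

Given a distribution $Q$ on $\mathfrak F$ and integers $g,D$ with $gD\le n$ and $g\beta\le n$, we generate a model as follows.

1. Fix $g$ disjoint groups of $D$ individuals, and draw $f_1,\dots,f_g$ independently from $Q$.
2. Draw *sources* $j(a,l)$, for $a\in[g]$ and $l\in[\beta]$, uniformly without replacement from $[n]$.
3. Give each member of group $a$ the outcome $f_a(z_{j(a,1)},\dots,z_{j(a,\beta)})$. Give all other individuals the outcome zero.

Including self-loops, in-degrees are at most $\beta+1$ and out-degrees are at most $D+1$. The response curve is $F=\frac Dn\sum_aF_{f_a}$.

The *pattern distribution* of a run of a design is the empirical distribution of $(z_j^1,\dots,z_j^m)$ over $j\in[n]$. Its coordinate means are the treated fractions.

**Lemma 7.** *Let $Q_0,Q_1$ be distributions on $\mathfrak F$, and let $\Lambda_k$ be finitely many signed measures of mass zero. Suppose that $Q_{h,\theta}=Q_h+\sum_k\theta_k\Lambda_k$ is nonnegative for $h\in\{0,1\}$ and all $\theta\in\Theta=\prod_k[-R_k,R_k]$. Suppose also that, for every pattern distribution $\mu$ that the design can produce,*
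$$(Q_1-Q_0)^\mu=\sum_kv_k\Lambda_k^\mu\quad\text{for some }v=v(\mu)\text{ with }|v_k|\le V_k\le R_k.$$
*Let $P_h$ be the law of the data when $\theta$ is uniform on $\Theta$ and the model is generated from $Q_{h,\theta}$. Then*
$$\mathrm{TV}(P_0,P_1)\le\sum_k\frac{V_k}{R_k}+\frac{2^{m+1}g\beta}{n}.$$

*Proof.* The experimenter can simulate noise from the seed $\omega$, so we may take $\sigma=0$. The data are then $(\omega,y)$, where $y=(y_1,\dots,y_g)$ lists the histories of the groups. Put $s=g\beta$ and $\delta=2^ms/n$. We may assume $\delta<1$.

Fix $(\omega,y)$. Feeding $y$ to the design determines $\mathbf z^1,\dots,\mathbf z^m$ and their pattern distribution $\mu$. The experiment returns $y$ exactly when the model has histories $y$ under these fixed assignments. We may therefore compute the probability of $y$ as if the design were not adaptive.

Let $\tilde P_h$ be the law obtained by drawing the sources with replacement. Let $n_w$ be the number of individuals with pattern $w\in\{0,1\}^m$. Consider a sequence of source patterns in which $w$ occurs $s_w\le n_w$ times. No other sequence is possible without replacement. The ratio of its probabilities without and with replacement is
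$$\frac{\prod_w\prod_{j=0}^{s_w-1}(1-j/n_w)}{\prod_{l=0}^{s-1}(1-l/n)}.$$
Sort the $s$ numbers $j/n_w$ as $r_0\le\dots\le r_{s-1}$. At most $xn+2^m$ of them are at most $x$, so $r_l\ge(l-2^m)/n$. Hence, for $l\ge2^m$, the factor $1-r_l$ is at most the denominator factor indexed by $l-2^m$. At most $2^m$ denominator factors remain, so the ratio is at most
$$(1-s/n)^{-2^m}\le(1-\delta)^{-1}.$$
It follows that $\tilde P_h\ge(1-\delta)P_h$, and so $\mathrm{TV}(P_h,\tilde P_h)\le\delta$.

With replacement, the probability of $y$ given $\omega$ and $\theta$ is $\ell_h(\theta)=\prod_aQ_{h,\theta}^\mu(y_a)$. Let $\Theta^\circ=\prod_k[-R_k+V_k,R_k-V_k]$. For $\theta\in\Theta^\circ$ we have $\theta+v\in\Theta$ and $\ell_1(\theta)=\ell_0(\theta+v)$. The shift $v$ depends on $(\omega,y)$ but not on $\theta$, so
$$\int_{\Theta^\circ}\ell_1(\theta)\,d\theta\le\int_\Theta\ell_0(\theta)\,d\theta.$$
Integrating over $(\omega,y)$ in an event $E$ gives
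$$\tilde P_1(E)\le\tilde P_0(E)+\Pr(\theta\notin\Theta^\circ)\le\tilde P_0(E)+\sum_kV_k/R_k.$$
The triangle inequality completes the proof. ∎

**Lemma 8.** *Let $L_0,\dots,L_\beta$ be any signed measures of mass zero with $F_{L_k}(x)=x^k$. Let $\psi$ be a linear functional and $C$ a constant. Suppose that, for every pattern distribution $\mu$ that the design can produce, some $\pi$ of degree at most $\beta$ satisfies*
$$\psi(\pi)=1,\qquad\max_k|\pi_k|\le C,\qquad L_\pi^\mu=0.$$
*Then, for large $n$, every estimator of $\psi(F)$ has MSE at least $c>0$ on some model with graph degree at most $\beta+1$. Each outcome function of this model is zero or lies in the support of some $L_k$. The constant $c$ and the threshold on $n$ depend only on $m$, $C$, $\psi$ and the $L_k$.*

*Proof.* Fix $\pi^*$ with $\psi(\pi^*)=1$, and put $\nu_k=x^k-\psi(x^k)\pi^*$, so that $\psi(\nu_k)=0$. Each $\pi$ in the hypothesis equals $\pi^*+\sum_k\pi_k\nu_k$. Therefore $L_{\pi^*}^\mu=-\sum_k\pi_kL_{\nu_k}^\mu$.

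Let $R=4(\beta+1)C$, $H=|L_{\pi^*}|+R\sum_k|L_{\nu_k}|$ and $\lambda=1/\|H\|$. Apply Lemma 7 with
$$Q_0=\lambda H,\qquad Q_1=Q_0+\lambda L_{\pi^*},\qquad\Lambda_k=\lambda L_{\nu_k},\qquad V_k=C,\qquad R_k=R,$$
and with $D=1$ and $g=\lfloor n/(2^{m+3}\beta)\rfloor$. The choice of $H$ ensures nonnegativity. We obtain $\mathrm{TV}(P_0,P_1)\le1/2$.

Given $h$ and $\theta$, the estimand $\psi(F)=\frac1n\sum_a\psi(F_{f_a})$ has variance $O(1/n)$. Its mean is
$$\tau_h=\tfrac gn\big(\psi(F_{Q_0})+h\lambda\big),$$
which does not depend on $\theta$. Put $\Delta=\tau_1-\tau_0=\lambda g/n$.

Suppose an estimator has MSE at most $\rho$ on all of these models. Its mean squared distance from $\tau_h$ under $P_h$ is then at most $2\rho+O(1/n)$. Thresholding it at $(\tau_0+\tau_1)/2$ gives a test whose error probabilities sum to at most $(16\rho+O(1/n))/\Delta^2$. This sum is at least $1/2$, so $\rho\ge\Delta^2/32-O(1/n)$. Since $\Delta$ has a positive limit, the lemma follows. ∎

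### A.3 Proofs of the Lower Bounds

*Proof of Theorem 1(a).* Let $\psi(\pi)=\pi(1)-\pi(0)$, and take the measures of Lemma 6. Given treated fractions $x_1,\dots,x_m\in[0,p]$, set
$$\pi(x)=x^{\beta-m}\prod_{t=1}^m(x-x_t).\tag{5}$$
Its coefficients are at most $2^\beta$ in absolute value, and $L_\pi^\mu=0$. There are three cases.

- If $m<\beta$ or some $x_t=0$, then $\psi(\pi)=\prod_t(1-x_t)\ge(1-p)^\beta$.
- If $m=\beta$ is odd, then $\psi(\pi)=\prod_t(1-x_t)+\prod_tx_t\ge(1-p)^\beta$.
- If $m=\beta$ is even and $p<1/2$, then $\psi(\pi)\ge(1-p)^\beta-p^\beta>0$.

In each case, Lemma 8 applies to $\pi/\psi(\pi)$. ∎

*Proof of the first part of Theorem 2.* Suppose $\psi$ is not a combination of the evaluations. Then some polynomial of degree at most $\beta$ vanishes at every $x_t$ and is not annihilated by $\psi$. As the $x_t$ are distinct, it has the form $G(x)\prod_t(x-x_t)$. The polynomials $\pi^{(n)}=G(x)\prod_t(x-k_t/n)$ converge to it, so $\pi^{(n)}/\psi(\pi^{(n)})$ has bounded coefficients for large $n$. Lemmas 6 and 8 rule out consistency. ∎

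## B Matching Rollouts

The following estimate is a variant of the covariance calculation in [1].

**Lemma 9.** *Let $\mathbf z$ treat a uniformly random set of $k$ individuals, and let $\bar Y$ be the observed average outcome. On $\mathcal C(\beta,d)$,*
$$\mathbb E\big(\bar Y-F(k/n)\big)^2\le\frac{Y_{\max}^2(d^2+3\beta^2)+\sigma^2}{n}.$$

*Proof.* Let $x=k/n$. Coupling sampling with and without replacement gives $|\mathbb Ez_S-x^{|S|}|\le\binom{|S|}2/n$. For disjoint $S,S'$ of size at most $\beta$, expanding the product gives
$$\big|\mathbb E(z_S-x^{|S|})(z_{S'}-x^{|S'|})\big|\le\frac{\binom{2\beta}2+2\binom\beta2}{n}\le\frac{3\beta^2}n.$$
For other pairs $S,S'$, the left side is at most one. At most $nd^2$ ordered pairs of individuals have intersecting neighborhoods. Summing against $|c_{i,S}c_{i',S'}|/n^2$ and adding the noise variance proves the claim. ∎

Since $|F'|\le\beta Y_{\max}$ on $[0,1]$, Lemma 9 gives the converse in Theorem 2.

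*Proof of Theorem 1(b).* Choose $x_1<\dots<x_m$ in $[0,p]$, and run the completely randomized rollout with counts $\lfloor nx_t\rfloor$. Let $\ell_t$ be the Lagrange basis for these nodes, and let $G=\sum_tF(x_t)\ell_t$. Put $w_t=\ell_t(1)-\ell_t(0)$. By Lemma 9, the bound on $F'$ and the triangle inequality in $L^2$,
$$\mathbb E\Big(\sum_tw_t\bar Y_t-\big(G(1)-G(0)\big)\Big)^2=O\Big(\frac{(\sum_t|w_t|)^2}{n}\Big).$$
If $m=\beta+1$, then $G=F$. This is the interpolation method of [1].

Now let $m=\beta$ be even. Then $F=G+a\pi$, where $\pi=\prod_t(x-x_t)$ and $a$ is the coefficient of $x^\beta$ in $F$, so $|a|\le Y_{\max}$.

If $p>1/2$, choose the nodes symmetrically about $1/2$. Then $\pi(1)=\pi(0)$, so $G(1)-G(0)=\mathrm{TTE}$ and the MSE is $O(1/n)$.

If $p=1/2$, choose $x_t=1/2-(\beta-t)\Delta$. Then $\pi(1)-\pi(0)=O(\Delta)$ and $\sum_t|w_t|=O(\Delta^{1-\beta})$. The MSE is $O(\Delta^2+\Delta^{2-2\beta}/n)$, and we take $\Delta=n^{-1/(2\beta)}$. ∎

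## C Lower Bound for Approximate Estimation

In this appendix, $M_k$ denotes the unrestricted version. We use Markov's inequality [14]: a polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le2m^2\max_{[0,1]}|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[0,1]$, of total variation at most $2m^2$, with $\int P\,d\xi=P'(0)$ for all such $P$.

**Lemma 10.** *View $M_k$ as a function of nonempty sets $X\subseteq\{0,1\}^k$. There is a signed measure $L_k'$ on Boolean functions of $k$ variables such that $\|L_k'\|\le(4m^2)^k$ and $L_k'[X]=M_k(X)$ whenever $|X|\le m$. Also, $M_k(X)=0$ if some coordinate vanishes at every point of $X$.*

*Proof.* For a function $M$ on nonempty sets of size at most $m$, let $\|M\|$ be the least norm of a signed measure $L$ with $L[X]=M(X)$ on these sets. This norm is submultiplicative, because the image of $L\otimes L'$ under $(f,f')\mapsto ff'$ represents the pointwise product.

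Fix $A\subseteq\{0,1\}^k$. Let $f$ vanish at each point of $A$ independently with probability $\epsilon$, and equal one elsewhere. Then $\Pr(f=1\text{ on }X)=(1-\epsilon)^{|X\cap A|}$. Integrating against $-\xi$ shows that $X\mapsto|X\cap A|$ has norm at most $2m^2$.

For $J\subseteq[k]$, let $N_J(X)$ count the injections $\iota:J\to X$ with $\iota(j)_j=1$ for all $j\in J$. For any map $\iota$, the signs of the permutations $\tau$ of $J$ with $\iota\circ\tau=\iota$ sum to one if $\iota$ is injective, and to zero otherwise. Hence
$$N_J(X)=\sum_\tau\operatorname{sgn}(\tau)\prod_{\text{cycles }C\text{ of }\tau}\big|\{z\in X:z_C=1\}\big|,$$
and $\|N_J\|\le|J|!\,(2m^2)^{|J|}$. Equation (3) reads
$$W_{[k]}=\sum_{\emptyset\ne J\subseteq[k]}(-1)^{|J|-1}N_J\,W_{[k]\setminus J}.$$
It follows that $\|M_k\|\le\sum_{j=1}^k(2m^2)^j\|M_{k-j}\|$. Since $\|M_0\|=1$, induction gives $\|M_k\|\le(4m^2)^k$.

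Finally, suppose coordinate $j$ vanishes on $X$. If $j\in J$, then $N_J(X)=0$. If $j\notin J$, then $W_{[k]\setminus J}(X)=0$ by induction. So $W_{[k]}(X)=0$. ∎

*Proof of Theorem 3.* Put $N=\beta-m\ge\beta/2$ and $b=\eta/10$. We will reproduce the history law of $\delta_{z_1\cdots z_N}-\delta_0$ with a signed measure of small norm.

Fix $1\le k\le m$. Split the first $N+k$ variables into $k$ buckets of sizes $n_1,\dots,n_k\ge N/k$, and ignore the remaining variables. Let $\chi(z)\in\{0,1\}^k$ record which buckets contain a zero of $z$. Mark each variable in bucket $l$ independently with probability $\epsilon_l$. Given a Boolean function $f'$ of $k$ variables, define $f(z)=f'(\chi(z))$ if $z$ has at most one zero in each bucket and all these zeros are marked. Otherwise set $f(z)=0$.

Let $1\le|X|\le m$, and let $c_l(X)$ count the variables of bucket $l$ that vanish somewhere on $X$. If some point of $X$ has two zeros in one bucket, then $\Pr(f=1\text{ on }X)=0$. Otherwise every $c_l(X)\le m$, and
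$$\Pr(f=1\text{ on }X)=\mathbb 1\big(f'=1\text{ on }\chi(X)\big)\prod_l\epsilon_l^{c_l(X)}.$$
Integrate the law of $f$ against $\xi$ in each $\epsilon_l$ and against $L_k'$ in $f'$. Divide by $\prod_ln_l$, and adjust the mass to zero. The resulting measure $\Lambda_k$ satisfies
$$\Lambda_k[X]=\frac{\mathbb 1\big(c_l(X)=1\text{ for all }l\big)\,M_k(\chi(X))}{\prod_ln_l},\qquad\|\Lambda_k\|\le2\Big(\frac{8m^4k}{N}\Big)^k.\tag{6}$$

Let $\mu$ have coordinate means $x_t\le p$. Let $q_B$ be the probability that a row of $Z$ equals one throughout $B$, and put $\bar\alpha_k=\mathbb E\,M_k(\{\mathbf 1-Z^t:t\in B\})$. The event that every $c_l(X_B)=1$ is a disjoint union over the $\prod_ln_l$ choices of one exceptional row in each bucket. For each choice, the other $N$ rows equal one throughout $B$, and $\chi(Z^t)$ is the complement of the exceptional rows of $Z^t$. By the last part of Lemma 10, we may drop the requirement that each exceptional row contains a zero. Thus
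$$\mathbb E\,\Lambda_k[X_B]=q_B^N\,\bar\alpha_k.$$

The complemented rows have coordinate means $1-x_t$. Apply Lemma 5 to them, with the polynomial
$$\prod_{t=1}^m\Big(1-\frac{x}{1-x_t}\Big)=1-\sum_{k=1}^mv_kx^k,\qquad|v_k|\le V_k:=\binom mk(1-p)^{-k}.$$
This gives $\sum_kv_k\bar\alpha_k=1$ for every nonempty $B$. Multiplying by $q_B^N$ and using (2), we obtain
$$(\delta_{z_1\cdots z_N}-\delta_0)^\mu=\sum_{k=1}^mv_k\Lambda_k^\mu.\tag{7}$$
By (6), the bound $\binom mk\le(em/k)^k$ and the hypothesis on $m$,
$$V_k\|\Lambda_k\|\le2\Big(\frac{8e\,m^5}{(1-p)N}\Big)^k\le2b^{2k}.$$

Set $R_k=V_kb^{-k}$ and $H=\sum_kR_k|\Lambda_k|$. Then $\sum_kV_k/R_k\le2b$ and $\rho:=\|H\|\le4b$. Take
$$Q_0=H+(1-\rho)\delta_0,\qquad Q_1=H+(1-\rho)\delta_{z_1\cdots z_N},$$
with $D=\lceil2^{\beta+1}\beta/b\rceil$, $g=\lfloor n/D\rfloor$ and $d=D+1$. By (7) and Lemma 7, $\mathrm{TV}(P_0,P_1)\le3b$.

For every $\theta$, the measure $H+\sum_k\theta_k\Lambda_k$ is nonnegative and has mass $\rho$. So the mean of $f(\mathbf 1)-f(\mathbf 0)$ is at most $4b$ under $Q_{0,\theta}$ and at least $1-8b$ under $Q_{1,\theta}$. Given $\theta$, the TTE has variance at most $1/g$, and $gD/n\to1$. For large $n$, each prior therefore satisfies its hypothesis on the TTE with probability at least $1-b$. The worst-case errors of any test sum to at least $1-3b-2b\ge1-\eta$. ∎

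## D Outcomes Depending on the Number of Treated Neighbors

Let $\mathcal T=\{(0,0)\}\cup\{(k,r):1\le r\le k\le d-1\}$. For $(k,r)\in\mathcal T$, let $G_{k,r}$ be the polynomial that equals $\Pr(\mathrm{Bin}(k,x)\ge r)$ on $[0,1]$. We have $G_{0,0}=1$, and $G_{k,r}'(x)=r\binom krx^{r-1}(1-x)^{k-r}$ for $r\ge1$. Thus $G_{k,r}$ has degree exactly $k$ and vanishes to order exactly $r$ at zero.

**Lemma 11.** *Let $\ell=\lceil\log_2d\rceil$ and $T=4\ell$. There are $x_1,\dots,x_T>0$ with $\sum_tx_t<p$, and real weights $\gamma_B$, such that*
$$\sum_{\emptyset\ne B\subseteq[T]}\gamma_B\prod_{t\in B}G_{k,r}(x_t)=1\qquad\text{for all }(k,r)\in\mathcal T.$$

*Proof.* Consider the matrix with rows $B$, columns $(k,r)$ and entries $\prod_{t\in B}G_{k,r}(x_t)$. It suffices to find an admissible point at which it has full column rank. Its minors are polynomials, and the admissible points form a nonempty open set. It is therefore enough to prove full rank at some point of $\mathbb R^T$.

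Arrange the coordinates in $2\ell$ pairs. For $a=0,\dots,\ell-1$, give one pair the values $(\lambda,\,2^{2^a}\lambda)$ and another the values $(1/\lambda,\,2^{2^a}/\lambda)$. For $0\le i,j<2^\ell$, let $B(i,j)$ contain one coordinate from each pair. It takes the second coordinate of the $a$th pair of the first kind exactly when bit $a$ of $i$ is one. The bits of $j$ play the same role for pairs of the second kind.

Divide column $(k,r)$ by $G_{k,r}(\lambda)^\ell G_{k,r}(1/\lambda)^\ell$, which is nonzero for large $\lambda$. As $\lambda\to\infty$, its entry in row $B(i,j)$ tends to $2^{ik}2^{jr}$. The limits form distinct columns of the Kronecker square of the invertible Vandermonde matrix $(2^{ik})_{0\le i,k<2^\ell}$. They are linearly independent, so the matrix has full column rank for large $\lambda$. ∎

*Proof of Theorem 4(a).* Measure the baseline, and draw all $z_j^t\sim\mathrm{Bernoulli}(x_t)$ independently, with $x_t$ and $\gamma_B$ from Lemma 11. First let $\sigma=0$.

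Fix $i$, let $k=|\mathcal N_i|-1$, and let $U_t$ count the treated members of $\mathcal N_i\setminus\{i\}$ in round $t$. Put $\Delta_r=\varphi_i(1,r)-\varphi_i(1,r-1)$. Since $\varphi_i(1,\cdot)$ is nondecreasing,
$$\min_{t\in B}\varphi_i(1,U_t)=\varphi_i(1,0)+\sum_{r=1}^k\Delta_r\prod_{t\in B}\mathbb 1(U_t\ge r).$$
The $U_t$ are independent of each other and of the treatments of $i$. Hence
$$\mathbb E\Big[\Big(\prod_{t\in B}\frac{z_i^t}{x_t}\Big)\min_{t\in B}Y_i(\mathbf z^t)\Big]=\varphi_i(1,0)+\sum_{r=1}^k\Delta_r\prod_{t\in B}G_{k,r}(x_t).$$
Summing against $\gamma_B$ gives $\varphi_i(1,0)+\sum_r\Delta_r=Y_i(\mathbf 1)$, so (1) is unbiased. Its $n$ summands are uniformly bounded, and each is independent of all but at most $d^2$ of the summands. Its variance is therefore $O(1/n)$.

To enforce the budget, draw the assignments in advance. If they would treat more than $pn$ individuals in total, treat no one and report zero. Since $\sum_tx_t<p$, Hoeffding's inequality shows that this adds an exponentially small term to the MSE.

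Now let $\sigma>0$ be known. Replace each minimum in (1) by a polynomial within $\epsilon$ of it on $[-1,1]^B$. Then replace each power $Y_i(\mathbf z^t)^j$ by $\sigma^j\mathrm{He}_j(Y^{\rm obs}_{i,t}/\sigma)$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. This replacement is unbiased given the assignments, and the errors are independent across rounds. Use the observed baseline in place of $Y_i(\mathbf 0)$. Before the budget correction, the estimator has bias at most $\epsilon\sum_B|\gamma_B|$ and variance at most $C_\epsilon/n$, uniformly on $\mathcal A(d)$. Letting $\epsilon\to0$ slowly enough gives consistency. ∎

*Proof of Theorem 4(b).* Put $\beta=d-1$, $\psi(\pi)=\pi(1)-\pi(0)$ and $L_k=\delta_{z_1\cdots z_k}-\delta_0$. After unused edges are deleted, the models of Lemma 8 belong to $\mathcal A(d)$. We have $\mathbb E\,L_\pi[X_B]=\pi(q_B)$, where $q_B\le p$ is the fraction treated throughout $B$. By (2), $L_\pi^\mu=0$ whenever $\pi$ vanishes at every $q_B$.

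In a rollout, $q_B=\min_{t\in B}x_t$. If $m<\beta$, the polynomial (5) vanishes at every $q_B$ and has $\psi(\pi)\ge(1-p)^\beta$. Lemma 8 rules out consistency, so a consistent rollout has $m\ge d-1$.

For a general design with $2^m\le\beta$, take $\pi(x)=x\prod_{B\ne\emptyset}(x-q_B)$. It has degree $2^m$, coefficients at most $2^\beta$ in absolute value, and $\psi(\pi)\ge(1-p)^\beta$. Lemma 8 again rules out consistency, so a consistent design has $2^m\ge d$. ∎
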